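# Identifying All Causal Effects with Latent Variables from Logarithmically Many Interventions That Reveal Only the Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the causal effects of $p$ variables on a response when the causal graph is unknown, latent confounders may exist, and an intervention reveals only the response. Wang and Zhou proved, under a distinguishability assumption, that intervening on a variable identifies its effect if the variable has a back-door set. This guarantee spends one intervention per variable. For discrete models with generic parameters, we show that $O(\log p)$ adaptive joint interventions identify all these effects, and that this order is optimal. If up to $k$ causes of the response have no adjustment set, $O(\log p+k^2\log^2p)$ interventions locate them and recover every single-variable effect that is identifiable in the true graph, by adjustment or otherwise. Without either adaptivity or joint interventions, $p$ interventions are necessary in the worst case.

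## 1 Introduction

Many decisions concern a single outcome. A plant operator, for instance, wants to know how each of $p$ process variables affects the yield. Historical records cover all the variables, but trials are costly, and often only the yield is measured in them. The operator therefore wants a few trials that show how to read the effects from the records.

Wang and Zhou [1] studied this task with latent confounders. Their graphical characterization [1, Thm. 3] lists the possible adjustment sets of a variable $X$. It leads to their identifiability theorem [1, Thm. 9]: if $X$ has a generalized back-door set, the distribution of the response $Y$ under intervention on $X$ identifies it. The theorem assumes that different candidate sets give different effects, and it does not cover effects that need other formulas. It also allows $p$ interventions in total. Later work has reduced the cost of listing the candidates [16, 17, 18] but, to our knowledge, not this number.

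When all variables are observed in each experiment, joint interventions reduce the number to $O(\log p)$ in the absence of latent variables [21]. The obstacle in our setting is *masking*. Intervening on one variable cuts the paths through it, and may hide everything upstream from $Y$. The paths that must be kept intact are unknown. Moreover, with latent variables, an edge of the ancestral graph need not be an edge of the causal graph.

We overcome this in two stages. The first finds directed paths to $Y$ by a parallel binary search. The second intervenes on the variables along these paths, using the fact that any variable still in doubt can be bypassed. For discrete models and almost all parameters, the resulting Thm. 9 strengthens the theorem of [1] in three ways.

1. When every cause of $Y$ has a back-door set, the number of interventions falls from $p$ to the optimal $\Theta(\log p)$. With at most $k$ exceptions, it is $O(\log p+k^2\log^2p)$ and never more than $p$.
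2. Every identifiable effect is recovered, including those with no adjustment set.
3. Distinguishability is proved rather than assumed, and one probability per intervention suffices.

Like the theorem of [1], ours concerns exact distributions. We make no claim about running time or sample size. Proofs and related work are in the appendices.

## 2 Preliminary

Let $\mathbf V=\{X_1,\dots,X_p,Y\}$, $p\ge2$, be the observed variables. A *structure* $G$ is a DAG on $\mathbf V$ and finitely many latent variables, each variable having a finite state space of size at least two. There is no selection bias. A *parameter* of $G$ is a choice of strictly positive conditional probability tables. It is *generic* if its free coordinates are algebraically independent over $\mathbb Q$. Lebesgue-almost every parameter is generic.

Unless stated otherwise, paths, ancestors and descendants refer to the latent projection of $G$ on $\mathbf V$. Every vertex is its own ancestor and descendant. We write
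$$\mathbf A_G=\mathrm{An}(Y,G),\qquad \mathbf D_G(X)=\mathrm{De}(X,G)\cap\mathbf A_G .$$
The structure $G-\mathbf T$ is obtained by deleting $\mathbf T$, and $\mathcal M_G$ is the maximal ancestral graph (MAG) of $G$. Appendix A recalls what we need about MAGs and partial ancestral graphs (PAGs).

A *formula* for $P(y|do(\mathbf s))$ is built from the observational distribution $P$ by marginalization, products and quotients, and has no free variables other than $\mathbf s,y$. It is *correct in $G$* if it equals $P(y|do(\mathbf s))$ for all parameters of $G$ and all $\mathbf s,y$. A set $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ is *valid for $X$* if the adjustment formula $\sum_{\mathbf z}P(\mathbf z)P(y|x,\mathbf z)$ is correct. An effect is *identifiable in $G$* if the complete ID algorithm [6] succeeds on the latent projection.

**Definition 1** (Good and bad variables). A variable $X$ is *bad in $G$* if a bidirected path inside $\mathbf A_G$ joins $X$ to a proper descendant of $X$. Otherwise it is *good*.

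Thus $Y$ and all non-ancestors of $Y$ are good. The next statement is essentially known [7, 8, 9]. We prove it because we need it for fixed state spaces.

**Proposition 1.**

(a) *If $X\in\mathbf A_G\setminus\{Y\}$ is good, then $\mathbf A_G\setminus\mathbf D_G(X)$ is valid for $X$.*

(b) *If $\mathbf Z$ is valid for $X$, then $\mathbf Z\cap\mathbf D_G(X)=\emptyset$, $\mathbf Z$ separates $X$ from $Y$ once the edges out of $X$ are removed, and $X$ is good.*

The bad variables are therefore exactly the causes of $Y$ with no adjustment set. In particular, every variable covered by [1, Thm. 9] is good.

## 3 The Proposed Approach

The true structure $G^*$ is unknown and its parameter is generic. We are given $P$ and an upper bound $k$ on the number of bad variables; $k=p$ is always allowed. An *experiment on* $\mathbf S\subseteq\{X_1,\dots,X_p\}$ sets $\mathbf S$ to one arbitrary value $\mathbf s$. It returns the *response* $P(Y=y_0|do(\mathbf s))$, where $y_0$ is a fixed state.

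### 3.1 A direct method

The *data* are the vector of observational probabilities and the responses obtained so far.

**Definition 2** (Candidates). A structure $G$ is *consistent* if the polynomials over $\mathbb Q$ that vanish at the data are exactly those that vanish at the corresponding vector for every parameter of $G$. A *candidate* is a consistent structure with at most $k$ bad variables.

Further experiments can only shrink the set of candidates.

**Proposition 2.**

(a) *$G^*$ is always a candidate, and all consistent structures are Markov equivalent on $\mathbf V$.*

(b) *After an experiment on $\mathbf S$, a formula for $P(y|do(\mathbf s))$ is correct in a consistent structure if and only if it reproduces the recorded response.*

The direct method makes one experiment on $X$. It compares the response with $P(y)$, with every adjustment formula, and with the ID formula of every latent projection on $\mathbf V$ that has one. It returns a matching formula if there is one, and "Fail" otherwise.

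**Corollary 3.** *One experiment on $X$ determines whether $X\in\mathbf A_{G^*}$, whether $X$ is good, and all valid sets for $X$. Any formula returned is correct, and one is returned whenever the effect is identifiable in $G^*$.*

This settles all variables with $p$ experiments. We next reduce that number.

### 3.2 What a joint intervention reveals

The response to a joint intervention carries graphical information about every intervened variable at once.

**Theorem 4.** Let $G,G'$ be consistent after an experiment on $\mathbf T\cup\{X\}$, where $X\notin\mathbf T$ and all of $\mathbf T$ is good in both. Put $H=G-\mathbf T$ and $H'=G'-\mathbf T$.

(a) Every subset of $\mathbf A_G\setminus\mathbf T$ that is valid for $X$ in $H$ is valid for $X$ in $H'$.

(b) If $X$ is good in $G$ or in $G'$, then $\mathrm{De}(X,H)$ and $\mathrm{De}(X,H')$ agree on $\mathbf A_H\cap\mathbf A_{H'}$.

Part (b) is informative only about vertices that remain ancestors of $Y$. The next notion lets us ensure this by working in the MAG. For each structure $G$ and each bad $C$, fix a child $m_G(C)\in\mathbf A_G$ of $C$ in the latent projection.

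**Definition 3** (Closed set). A set $\mathbf R\subseteq\mathbf A_G$ is *$G$-closed* if every good vertex of $\mathbf R\setminus\{Y\}$ has an $\mathcal M_G$-child in $\mathbf R$.

Unions of $G$-closed sets are $G$-closed.

**Lemma 5.** *Suppose a $G$-closed set $\mathbf R$ contains $C$ and $m_G(C)$ for every bad $C$. Then every vertex of $\mathbf R$ has a directed path to $Y$ in $G$ that stays inside $\mathbf R$.*

To avoid a few unknown vertices, we use cover-free families [12]. Let $\mathcal F_t$ be a family of subsets of $\{X_1,\dots,X_p\}$ such that, for every $X_i$ and any at most $t$ other vertices, some member contains $X_i$ and none of those vertices. Its size $N(t)$ can be taken to satisfy
$$N(0)=1,\qquad N(t)\le e(t+1)^2\ln p+1. \tag{1}$$
To *probe* a set $\mathbf U$ is to make an experiment on each nonempty $\mathbf U\cap\mathbf F$ with $\mathbf F\in\mathcal F_{6k}$.

### 3.3 Finding routes to the response

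A *route* is a directed path to $Y$ in a MAG. Let $\mathbf B$ be the set of vertices that start a path which is a route in the MAG of every current candidate. Thus $Y\in\mathbf B$, and $\mathbf B$ grows as the candidates shrink. The first stage never intervenes on $\mathbf B$, so known routes are preserved.

The $\circ\!\!-\!\!\circ$ edges of the PAG form a chordal graph on $\mathbf V$. In each of its components, choose a nonempty clique whose removal leaves components of at most half the size. These cliques have *level* 1. Repeat in the remaining components to obtain levels $2,3,\dots$. There are at most $L=\lfloor\log_2(p+1)\rfloor+1$ levels. Let $\mathbf K(V)$ denote the chosen clique that contains $V$.

The first stage has $L+2$ rounds, and $\mathbf B$ is updated after each. Round $j\le L$ probes the level-$j$ vertices outside $\mathbf B$. Each of the last two rounds probes $\mathbf V\setminus\mathbf B$.

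**Lemma 6.** *After the first stage, all candidates $G$ have the same set $\mathbf A_G=\mathbf A$. Every vertex of $\mathbf A$ that is good in some candidate belongs to $\mathbf B$.*

### 3.4 Learning descendants and bad variables by bypasses

Let $\mathcal C_0$ be the set of candidates at the end of the first stage. An edge $U\to V$ within $\mathbf A$ is *certain* if it belongs to $\mathcal M_G$ for all $G\in\mathcal C_0$. Fix a topological order of the graph of certain edges. If $U$ has a certain child, let $\tau(U)$ be its last one. Let $\mathbf I$ be the image of $\tau$. By Lemma 6, $\tau$ is defined at every vertex of $\mathbf A\setminus\{Y\}$ that is good in some $G\in\mathcal C_0$.

**Definition 4** (Eligible variable and bypass). A variable $X\in\mathbf A$ is *eligible* if there is $V\in\mathbf A$ such that

1. $X\to V$ in $\mathcal M_G$ for some $G\in\mathcal C_0$, and
2. $V$ is adjacent in the MAG to every certain parent of $X$.

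Fix one such $V$ and call it the *bypass* $\beta(X)$.

For each $\mathbf F\in\mathcal F_{6k+4}$, the second stage makes an experiment on
$$\mathbf S_{\mathbf F}=\{X\in\mathbf F:\ X\text{ is eligible},\ \beta(X)\notin\mathbf F,\ \tau(\beta(X))\notin\mathbf F\}. \tag{2}$$
The last condition is dropped when $\tau(\beta(X))$ is undefined.

**Lemma 7.** *Let $G,G'\in\mathcal C_0$, let $X$ be eligible, and let $W\in\mathbf A$. Some $\mathbf S_{\mathbf F}$ contains $X$ and is such that $\mathbf T=\mathbf S_{\mathbf F}\setminus\{X\}$ is good in both structures and $W\in\mathbf A_{G-\mathbf T}\cap\mathbf A_{G'-\mathbf T}$.*

**Lemma 8.** *After the second stage, all candidates $G$ have the same bad variables, and the same set $\mathbf D_G(X)=\mathbf D(X)$ for each good $X\in\mathbf A$.*

The whole procedure is as follows.

**Algorithm 1** Identification by joint response-only interventions

**input:** $P$, $k$

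1. If the second term in (3) exceeds $p$, apply the direct method to every variable and stop.
2. For $j=1,\dots,L$, probe the level-$j$ vertices outside $\mathbf B$ and update $\mathbf B$.
3. Probe $\mathbf V\setminus\mathbf B$, update $\mathbf B$, and probe $\mathbf V\setminus\mathbf B$ again.
4. Make the experiments (2).
5. For $X\notin\mathbf A$, return $P(y)$. For good $X\in\mathbf A\setminus\{Y\}$, adjust for $\mathbf A\setminus\mathbf D(X)$.
6. Apply the direct method to each bad variable.

**output:** the effect of each variable on $Y$, or "Fail" for that variable

*Remark.* The proofs remain valid if candidates are restricted to any class containing $G^*$. For a finite class, the polynomial ideals in Def. 2 can be computed by elimination, and the consistent structures are those with the largest ideal that vanishes at the data. Each step then needs finitely many equality tests.

## 4 Theoretical Results

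We first give the identifiability theorem and then the lower bounds.

**Theorem 9.** Let $G^*$ be any structure with at most $k$ bad variables, and let its parameter be generic. Algorithm 1 makes at most
$$\min\Big\{p,\ \big(\lfloor\log_2(p+1)\rfloor+3\big)N(6k)+N(6k+4)+k\Big\}=O(\log p+k^2\log^2p) \tag{3}$$
experiments. It finds

(a) the ancestors of $Y$ and the bad variables;

(b) a valid adjustment set for every good proper ancestor of $Y$;

(c) $P(y|do(X_i=x))$ for all $x,y$ and every $X_i$ whose effect is identifiable in $G^*$.

It never returns an incorrect effect.

If the hypothesis of [1, Thm. 9] holds for every cause of $Y$, we can take $k=0$, and (3) is $O(\log p)$. The bound does not depend on the degrees, the number of latent variables or the sizes of the state spaces.

**Theorem 10.** Consider a deterministic method that returns all $p$ effects for every generic parameter of every binary structure without bad variables. In the worst case it needs at least

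(a) $\lceil\log_2(p+1)\rceil$ experiments;

(b) $p$ experiments, if they are all chosen from $P$ before any response is seen;

(c) $p$ experiments, if each intervenes on a single variable.

| | Non-adaptive | Adaptive |
|---|---|---|
| Single-variable interventions, as in [1] | $p$ | $p$ |
| Joint interventions | $p$ | $\Theta(\log p)$ |

Table 1: The optimal worst-case number of experiments for $k=0$.

## 5 Conclusion

When all causes of the response have adjustment sets, logarithmically many response probabilities identify all their effects, despite an unknown graph and latent confounders. A bounded number of exceptions costs at most one further logarithmic factor. We leave open the optimal dependence on $k$, whether the bound can be attained without knowing $k$, and how to choose the experiments efficiently from finite samples.

# Appendix A Preliminary

## A.1 Known facts

The latent projection has $U\to V$ if the DAG has a directed path from $U$ to $V$ with latent interior. It has $U\leftrightarrow V$ if the DAG has a collider-free path with latent interior and arrowheads at both ends. Separation among observed variables is the same in the two graphs.

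A *collider path* is a path whose interior vertices, if any, are all colliders. It is *inducing* if each of its vertices is an ancestor of an endpoint. A set is *ancestral* if it contains its ancestors. We use the following facts.

**(F1)** [3, 23] Suppose a path has no non-collider in $\mathbf Z$, and each collider on it is an ancestor of an endpoint or of $\mathbf Z$. Then its endpoints are connected given $\mathbf Z$. Every vertex on a path that is open given $\mathbf Z$ is an ancestor of an endpoint or of $\mathbf Z$.

**(F2)** [3] Two vertices are adjacent in $\mathcal M_G$ exactly when $G$ has an inducing path between them. The edge points from the ancestor to the descendant, and is bidirected if neither is an ancestor of the other. The ancestor relations of $G$ and $\mathcal M_G$ coincide. Markov equivalent structures have MAGs with the same skeleton and unshielded colliders.

**(F3)** [4] The $\circ\!\!-\!\!\circ$ edges of a PAG form a chordal graph. A MAG edge $U\to V$ that is not $\circ\!\!-\!\!\circ$ in the PAG has an arrowhead at $V$ throughout the equivalence class.

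**(F4)** [11] A chordal graph on $n$ vertices has a clique whose removal leaves components of at most $n/2$ vertices.

By (F2), every directed path in $\mathcal M_G$ can be shortened to a chordless directed path on a subset of its vertices. Such a path has no collider in any equivalent MAG. So if one of its edges has a forward arrowhead in an equivalent MAG, all its later edges are directed forward there. We call this *propagation*.

## A.2 Two auxiliary lemmas

The first lemma is a sign-controlled version of the usual construction of dependent distributions [10]. Split every state space into two nonempty classes, and let $\sigma_V=\pm1$ record the class of $V$. Take a subgraph of the DAG with in-degree at most two. Its *sign model* is the parameter with
$$P(\sigma_V=s\mid\text{parents})=\tfrac12\Big(1+\tfrac s3\sum_{U}\sigma_U\Big),$$
where $U$ ranges over the parents of $V$ in the subgraph, and $V$ is uniform within its class. In the sign model of a directed path, the effect of its first vertex on its last is not constant.

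**Lemma 11.** *If $U$ and $V$ are connected given $\mathbf Z$, there is a sign model in which*
$$P(\sigma_V=1|\sigma_U=1,\mathbf z)-P(\sigma_V=1|\sigma_U=-1,\mathbf z)$$
*has the same nonzero sign for all $\mathbf z$.*

*Proof.* In the DAG, choose an open path $\gamma$ between $U$ and $V$, together with a directed path from each collider to $\mathbf Z$, so that the sum of all lengths is minimal. Each directed path meets $\mathbf Z$ only at its end. If one met $\gamma$ again, rerouting $\gamma$ along it to the first meeting point would reduce the sum. If two met each other, rerouting through their first meeting point would reduce it too. So they are disjoint and meet $\gamma$ only where they start.

Take the sign model of their union and fix $\mathbf z$. Sum out the unconditioned vertices of the directed paths. A collider whose neighbors have signs $\sigma,\sigma'$ contributes $\frac12(1\pm\eta(\sigma+\sigma'))$, with $\eta>0$. As a $2\times2$ matrix, this has determinant $-\eta^2$ for either sign. Each edge of $\gamma$ not incident to a collider contributes $\frac12(1+\sigma\sigma'/3)$, with determinant $1/3$.

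The table $P(\sigma_U,\sigma_V,\mathbf z)$ is a positive multiple of the product of these matrices. Its determinant thus has a nonzero sign independent of $\mathbf z$, and this is the sign of the displayed difference. □

**Lemma 12.** *Let $G,G'$ be Markov equivalent, possibly equal, and let $U,V\in\mathbf W$. If $G'$ has a collider path between $U$ and $V$ inside $\mathrm{An}(\mathbf W,G')$, then $G$ has one inside $\mathrm{An}(\mathbf W,G)$. If neither $U$ nor $V$ has a proper $G$-descendant in $\mathbf W$, the latter path is bidirected.*

*Proof.* Put $\mathbf Z=\mathrm{An}(\mathbf W,G)\setminus\{U,V\}$. By (F1), $U$ and $V$ are connected given $\mathbf Z$ in $G'$, hence in $G$. The interior of an open path in $G$ lies in $\mathbf Z$ by (F1), so it consists of colliders. If an end edge pointed out of its endpoint, that endpoint would have a proper descendant in $\mathbf W$. □

## A.3 Proof of Proposition 1

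*Proof.* (a) We prove a slightly more general statement. Let $\mathbf N$ be an ancestral set containing $X$, in which no bidirected path joins $X$ to a proper descendant. Put $\mathbf Z=\mathbf N\setminus\mathrm{De}(X,G)$ and $\mathbf W=\mathbf N\setminus(\mathbf Z\cup\{X\})$.

Suppose a path from $X$ to $\mathbf W$ has an arrowhead at $X$ and is open given $\mathbf Z$. Stop it at its first vertex in $\mathbf W$. Its interior lies in $\mathbf Z$, so it is a collider path. No directed edge leads from $\mathbf W$ to $\mathbf Z\cup\{X\}$, so the path is bidirected, a contradiction. The back-door criterion [5] now gives
$$P(\mathbf z,\mathbf w|do(x))=P(\mathbf z)P(\mathbf w|x,\mathbf z)=P(\mathbf n)/P(x|\mathbf z). \tag{4}$$
Taking $\mathbf N=\mathbf A_G$ proves (a).

(b) Suppose $\mathbf Z$ meets a directed path from $X$ to $Y$. In the sign model of that path, the effect depends on $x$ but the adjustment formula does not.

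Next suppose $X$ and $Y$ are connected given $\mathbf Z$ after the edges out of $X$ are removed. Lemma 11, applied to that subgraph, gives a parameter for which the formula depends on $x$ but the effect does not.

Finally suppose $X$ is bad. Follow a bidirected path in $\mathbf A_G$ from $X$ to the first proper descendant on it, and continue along a directed path to $Y$. This path uses no edge out of $X$. Its non-colliders lie in $\mathbf D_G(X)$, so they are outside $\mathbf Z$. Its colliders remain ancestors of $X$ or $Y$ when the edges out of $X$ are removed. By (F1), this contradicts the separation just proved. □

# Appendix B Proofs for the Results in Sections 3.1 and 3.2

*Proof of Proposition 2.* (a) For any list of experiments, the data are polynomials in the parameter with rational coefficients. A rational polynomial that vanishes at a generic parameter vanishes identically, so $G^*$ is consistent. A separation implies polynomial identities in $P$, which fail for some parameter when the separation fails (Lemma 11). Hence consistent structures have the same separations.

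(b) All denominators in a formula are positive. After clearing them, equality with the recorded response is a polynomial equation in the data. It holds at the data exactly when it holds for all parameters of the consistent structure. Permuting the states of $Y$ and of the variables in $\mathbf S$ maps parameters to parameters and commutes with the formula. So the identity at one pair $(\mathbf s,y_0)$ implies it at every pair. □

*Proof of Corollary 3.* By Prop. 2, the matching formulas are exactly the correct ones in the list. The formula $P(y)$ is correct exactly when $X\notin\mathbf A_{G^*}$, by the sign model of a directed path. Prop. 1 then decides whether $X$ is good. If the effect is identifiable, the list contains the ID formula of $G^*$. Any spare free variables of an ID formula are averaged against $P$, which preserves correctness. □

*Proof of Theorem 4.* We first construct an expression $\Phi(P;\mathbf t)$ for the distribution of $\mathbf A_G\setminus\mathbf T$ under $do(\mathbf t)$ in $G$. This is the fixing operation of [7, 15]. Start from the marginal on $\mathbf A_G$, and apply (4) successively to the members of $\mathbf T\cap\mathbf A_G$. Each step gives a model of the structure with that member deleted, and deletion preserves the hypothesis of (4). The other members of $\mathbf T$ do not affect $\mathbf A_G$.

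Any parameter of $H'$ extends to $G'$ by *isolating* $\mathbf T$: its variables are uniform, ignore their parents, and are ignored by their children. At such a parameter, each division in $\Phi$ removes a uniform factor. So $\Phi$ is the marginal on $\mathbf A_G\setminus\mathbf T$ of the distribution of $H'$. Also, $P(y|do(x,\mathbf t))$ is the effect of $X$ in $H'$.

(a) Let $\mathbf Z\subseteq\mathbf A_G\setminus\mathbf T$ be valid in $H$. Adjusting for $\mathbf Z$ in $\Phi$ gives a formula for $P(y|do(x,\mathbf t))$ that is correct in $G$. By Prop. 2, it is correct in $G'$. Evaluating it with $\mathbf T$ isolated shows that $\mathbf Z$ is valid in $H'$.

(b) By symmetry, assume $X$ is good in $G$, and hence in $H$. If $X\notin\mathbf A_H$, the $Y$-marginal of $\Phi$ is a correct formula. As in (a), $X$ then has no effect in $H'$, so $X\notin\mathbf A_{H'}$. Both descendant sets miss $\mathbf A_H\cap\mathbf A_{H'}$.

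If $X\in\mathbf A_H$, then $\mathbf A_H\setminus\mathbf D_H(X)$ is valid in $H'$, by Prop. 1(a) and part (a). By Prop. 1(b), it misses $\mathbf D_{H'}(X)$, and $X$ is good in $H'$.

In both cases $X$ is good in $H'$, and
$$\mathrm{De}(X,H')\cap\mathbf A_H\cap\mathbf A_{H'}\subseteq\mathrm{De}(X,H).$$
The only property of $X$ used was its goodness in $H$. Exchanging the two structures gives the reverse inclusion. □

*Proof of Lemma 5.* By acyclicity, it suffices to give each $U\in\mathbf R\setminus\{Y\}$ a $G$-child in $\mathbf R$. If $U$ is bad, take $m_G(U)$.

If $U$ is good, choose $V\in\mathbf R$ with $U\to V$ in $\mathcal M_G$, and an inducing path from $U$ to $V$. All its vertices are ancestors of $V$, so its last edge has an arrowhead at $V$. Let $C$ be its second vertex. The part from $C$ to $V$ is bidirected, and the first edge has an arrowhead at $C$. That edge cannot be bidirected because $U$ is good, so it is $U\to C$. Either $C=V$, or $C$ is bad. In both cases $C\in\mathbf R$. □

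*Proof of (1).* For $t=0$, take the full set. Otherwise, include each element independently with probability $1/(t+1)$. A random set meets a given requirement with probability at least $1/(e(t+1))$, and there are at most $p^{t+1}$ requirements. By the union bound, $\lfloor e(t+1)^2\ln p\rfloor+1$ independent sets meet all of them with positive probability. □

# Appendix C Proofs for the Results in Section 3.3

We first analyze a single probe.

**Lemma 13.** *Let $Y\notin\mathbf U$. Suppose that, for each candidate $G$, every vertex of $\mathbf A_G$ lies in a $G$-closed set with at most two good vertices of $\mathbf U$. Probe $\mathbf U$, and let $G$ be a remaining candidate. If $X\in\mathbf U$ is good in $G$ and lies in a $G$-closed set $\mathbf R$ with no other good vertex of $\mathbf U$, then $X$ now belongs to $\mathbf B$.*

*Proof.* For a candidate $H$, let $\mathbf Q_H$ consist of its bad vertices $C$ together with, for each $C$, a closed set as in the hypothesis that contains $m_H(C)$. Then $|\mathbf Q_H\cap\mathbf U|\le3k$. Lemma 5 applies to the union of $\mathbf Q_H$ with any $H$-closed set.

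In particular, $G$ has a directed path $\pi$ from $X$ to $Y$ inside $\mathbf R\cup\mathbf Q_G$. Shorten it to a chordless route $\rho=(X,V,\dots,Y)$ in $\mathcal M_G$, where possibly $V=Y$. We show that $\rho$ is a route for every remaining candidate $G'$.

Choose an experiment $\mathbf T\cup\{X\}$ of the probe in which $\mathbf T$ avoids $\mathbf Q_G\cup\mathbf Q_{G'}$. Then $\mathbf T$ is good in both structures. It therefore avoids $\mathbf R$, and hence $\pi$. Thm. 4(b), applied to the vertex $Y$, gives a directed path $\pi'$ from $X$ to $Y$ in $G'-\mathbf T$.

The path $\rho$ has no collider in $\mathcal M_{G'}$. Each of its interior vertices thus has an $\mathcal M_{G'}$-child on $\rho$ and is an ancestor of $X$ or $Y$. So the vertices of $\rho$ and $\pi'$ form a $G'$-closed set. Its union with $\mathbf Q_{G'}$ avoids $\mathbf T$, and Lemma 5 gives $V\in\mathbf A_{G'-\mathbf T}$.

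Since $V$ lies on $\pi$, Thm. 4(b) makes $V$ a descendant of $X$ in $G'$. Hence $X\to V$ in $\mathcal M_{G'}$, and propagation directs the rest of $\rho$. □

*Proof of Lemma 6.* Note that $\mathbf B$ is $G$-closed for every candidate $G$. We show that the following holds after round $j\le L$.

> $(I_j)$ Let $G$ be a candidate, and let $X$ be good in $G$ with level at most $j$. If $\mathcal M_G$ has a chordless route from $X$ whose second vertex is outside $\mathbf K(X)$, then $X\in\mathbf B$.

The statement $(I_0)$ is empty. Each $(I_j)$ remains true as the candidates shrink.

**Round $j\le L$.** Assume $(I_{j-1})$, and let $\mathbf U$ be the set probed in this round. Take a candidate $G$ and a chordless route from any $W\in\mathbf A_G$. Let $Z$ be its first vertex that is bad or lies in $\mathbf B$, and call the vertices before $Z$ the *prefix*. The prefix, $Z$ and $\mathbf B$ together form a $G$-closed set containing $W$. Its good vertices in $\mathbf U$ are the level-$j$ vertices of the prefix.

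Every route edge within the prefix is $\circ\!\!-\!\!\circ$ in the PAG. Otherwise (F3) and propagation would put its head in $\mathbf B$.

Suppose the prefix meets two different cliques of level $j$. By the construction of the levels, it visits a vertex of lower level between them. The last such vertex has a successor of level at least $j$, which is outside its clique. By $(I_{j-1})$, that vertex lies in $\mathbf B$, a contradiction.

Thus all level-$j$ vertices of the prefix lie in one clique. Since the route is chordless, there are at most two, and they are consecutive. If $W\in\mathbf U$ is good and its successor is outside $\mathbf K(W)$, then $W$ is the only one. Lemma 13 gives $(I_j)$.

**Round $L+1$.** Let $G$ be a candidate and $W\in\mathbf A_G$. If $W$ is bad or in $\mathbf B$, then $\{W\}\cup\mathbf B$ is $G$-closed.

Otherwise take a chordless route $(W,V,\dots)$. By $(I_L)$, $V\in\mathbf K(W)$. Either $V=Y$, or the successor of $V$ is outside this clique. By $(I_L)$ again, $V$ is bad or in $\mathbf B$. So $\{W,V\}\cup\mathbf B$ is $G$-closed, and $W$ is its only good vertex outside $\mathbf B$. Lemma 13 now puts every good ancestor of $Y$ in every remaining candidate into $\mathbf B$.

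**Round $L+2$.** At the start of this round, $\mathbf B\subseteq\mathbf A_G$ and $|\mathbf A_G\setminus\mathbf B|\le k$ for all candidates $G$. Suppose $G,G'$ both survive the round and $X\in\mathbf A_G\setminus\mathbf A_{G'}$. Some experiment $\mathbf S$ of the round contains $X$ and avoids $\mathbf A_{G'}$.

The formula $P(y)$ is correct for this experiment in $G'$. It is incorrect in $G$: take the sign model of a directed path from $\mathbf S$ to $Y$ that meets $\mathbf S$ only at its start. This contradicts Prop. 2. □

# Appendix D Proofs for the Results in Section 3.4

We first show that a bypass can replace an eligible variable.

**Lemma 14.** *Let $G\in\mathcal C_0$, let $U\in\mathbf I$ be good in $G$, and suppose $X=\tau(U)$ is eligible. Then $U\to\beta(X)$ in $\mathcal M_G$.*

*Proof.* Write $U=\tau(T)$ and $V=\beta(X)$. The vertices $T$ and $X$ are not adjacent in the MAG, since otherwise $X$ would be a certain child of $T$ later than $U$. For some $G_1\in\mathcal C_0$, the MAG $\mathcal M_{G_1}$ contains $T\to U\to X\to V$. As $U$ is adjacent to $V$, it also contains $U\to V$.

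If $T$ and $V$ are not adjacent, propagation from $T\to U$ gives $U\to V$ in $\mathcal M_G$.

If they are adjacent, $T\to V\leftarrow X$ is an unshielded collider in $\mathcal M_{G_1}$. So $\mathcal M_G$ has $X\to V$ or $X\leftrightarrow V$. In the first case $U$ is an ancestor of $V$, as required.

In the second case $V$ is not an ancestor of $X$, which excludes $V\to U$. Suppose $U\leftrightarrow V$. Apply Lemma 12, with $G'=G$, to the inducing paths of $U\leftrightarrow V$ and $V\leftrightarrow X$. It shows that $G$ has a bidirected path in $\mathbf A$ from $U$ to its descendant $X$. This contradicts the goodness of $U$. □

*Proof of Lemma 7.* Throughout, undefined values of $\tau$ are omitted. For any $\mathbf F$, put
$$\mathbf R_{\mathbf F}=(\mathbf I\setminus\mathbf S_{\mathbf F})\cup\beta(\mathbf S_{\mathbf F}).$$
By (2), this set avoids $\mathbf S_{\mathbf F}$.

Let $H\in\mathcal C_0$. Every good $U\in\mathbf I\setminus\{Y\}$ has an $\mathcal M_H$-child in $\mathbf R_{\mathbf F}$. That child is $\tau(U)$ if $\tau(U)\notin\mathbf S_{\mathbf F}$, and $\beta(\tau(U))$ otherwise, by Lemma 14. Every good $V\in\beta(\mathbf S_{\mathbf F})\setminus\{Y\}$ has the child $\tau(V)\in\mathbf I\setminus\mathbf F\subseteq\mathbf R_{\mathbf F}$.

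Let $\mathbf E_H$ consist of $C$, $m_H(C)$ and $\tau(m_H(C))$ for all bad $C$, so that $|\mathbf E_H|\le3k$. By the previous paragraph,
$$\mathbf R_{\mathbf F}\cup\mathbf E_H\cup\{W,\tau(W)\} \tag{5}$$
is $H$-closed and satisfies the hypothesis of Lemma 5.

Choose $\mathbf F\in\mathcal F_{6k+4}$ that contains $X$ and avoids every other vertex of
$$\mathbf E_G\cup\mathbf E_{G'}\cup\{W,\tau(W),\beta(X),\tau(\beta(X))\}.$$
Both $\beta(X)$ and $\tau(\beta(X))$ are proper descendants of $X$ in some member of $\mathcal C_0$, so they differ from $X$. Hence $X\in\mathbf S_{\mathbf F}$. The set $\mathbf T=\mathbf S_{\mathbf F}\setminus\{X\}$ avoids (5) for both $H=G$ and $H=G'$. It is therefore good in both, and Lemma 5 finishes the proof. □

*Proof of Lemma 8.* Let $G,G'$ be candidates after the second stage.

**A. If $X\in\mathbf A$ is good in $G$ or in $G'$, then $\mathbf D_G(X)=\mathbf D_{G'}(X)$.**

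By symmetry, it suffices to prove "$\subseteq$". We use induction along a reverse topological order of $G$. Let $V\in\mathbf D_G(X)\setminus\{X\}$.

Suppose $X$ is not eligible. Take a chordless directed path from $X$ to $V$ in $\mathcal M_G$, with first edge $X\to W$. Some certain parent of $X$ is not adjacent to $W$. Propagation gives $X\to W$ in $\mathcal M_{G'}$, and then directs the whole path.

Suppose $X$ is eligible. Take a directed path from $X$ to $V$ in $G$. Let $W$ be its first vertex after $X$ that is good in $G$, or $W=V$ if there is none. Choose $\mathbf T$ by Lemma 7. The vertices strictly between $X$ and $W$ are bad, so they are outside $\mathbf T$, and $W\in\mathrm{De}(X,G-\mathbf T)$. Thm. 4(b) gives $W\in\mathbf D_{G'}(X)$. If $W\ne V$, the induction hypothesis gives $V\in\mathbf D_{G'}(W)$.

**B. A variable that is good in $G$ is good in $G'$.**

Suppose $X$ is good in $G$ and bad in $G'$. Then $X\in\mathbf A$. By Part A, the set $\mathbf Z=\mathbf A\setminus\mathbf D_G(X)$ equals $\mathbf A\setminus\mathbf D_{G'}(X)$. So $G'$ has a path
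$$X\leftrightarrow W_1\leftrightarrow\cdots\leftrightarrow W_r\leftrightarrow D,\qquad r\ge0, \tag{6}$$
with all $W_i\in\mathbf Z$, where $D\in\mathbf A$ is a proper descendant of $X$ in both structures. Let $\mathbf W$ be its vertex set.

*B.1. Every $W_i$ is an ancestor of $D$ in $G$.* Otherwise, choose the last exception $W_i$ in a topological order of $G$. It has no proper $G$-descendant in $\mathbf W$, because such a descendant would be a later exception. Also, no $W_j$ is a $G$-descendant of $X$ or $D$. Apply Lemma 12 to each of the two parts of (6) that meet at $W_i$, with its own vertex set. We obtain bidirected paths in $G$, inside $\mathbf A$, from $X$ to $W_i$ and from $W_i$ to $D$. So $X$ is bad in $G$, a contradiction.

*B.2. Every $W_i$ is bad in $G'$.* If $W_i$ were good in $G'$, then Part A and B.1 would give $D\in\mathbf D_{G'}(W_i)$. The path (6) would then show that $W_i$ is bad.

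*B.3. $X$ is eligible.* By B.1, $\mathrm{An}(\mathbf W,G)=\mathrm{An}(D,G)$. Lemma 12 applied to (6) thus gives an inducing path between $X$ and $D$ in $G$. Hence $X\to D$ in $\mathcal M_G$.

Let $U$ be a certain parent of $X$. An inducing path from $U$ to $X$ in $G'$ has an arrowhead at $X$, by acyclicity. Append (6) and remove loops. The result is a collider path from $U$ to $D$ inside $\mathrm{An}(\mathbf W\cup\{U\},G')$. Since $\mathrm{An}(\mathbf W\cup\{U\},G)=\mathrm{An}(D,G)$, Lemma 12 shows that $U$ and $D$ are adjacent in the MAG. So $D$ satisfies both conditions of Def. 4.

*B.4. Some experiment distinguishes $G$ from $G'$.* Choose $\mathbf T$ by Lemma 7 for $X$ and $D$. The set $\mathbf Z$ is valid in $G$ by Prop. 1(a). Isolating $\mathbf T$ shows that $\mathbf Z\setminus\mathbf T$ is valid in $G-\mathbf T$. By Thm. 4(a), it is valid in $G'-\mathbf T$.

By B.2 and the choice of $\mathbf T$, the path (6) lies in $G'-\mathbf T$. Extend it by a directed path from $D$ to $Y$ in $G'-\mathbf T$. All vertices of this extension are proper descendants of $X$ in $G'$, so they are outside $\mathbf Z\cup\{X\}$. The whole path is open given $\mathbf Z\setminus\mathbf T$ and uses no edge out of $X$. This contradicts Prop. 1(b). □

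# Appendix E Proofs for the Results in Section 4

*Proof of Theorem 9.* If the algorithm stops in Line 1, apply Cor. 3. Otherwise, $G^*$ is a candidate throughout, by Prop. 2. Lemmas 6 and 8 show that $\mathbf A$, the bad variables and the sets $\mathbf D(X)$ are those of $G^*$. Line 5 is correct by Prop. 1(a), and Line 6 by Cor. 3.

The two stages use at most $(L+2)N(6k)$ and $N(6k+4)$ experiments, and Line 6 uses at most $k$. The asymptotic bound follows from (1). □

*Proof of Theorem 10.* (a), (b) Put $X_0=Y$. For $0\le j\le p$, let $G_j$ be the path $X_0-X_1-\cdots-X_p$ directed away from $X_j$. These structures have no bad variables and describe the same distributions. Their $2p+1$ free parameters are rational functions of one another over $\mathbb Q$, by Bayes' rule. So a single $P$ is generic for all of them.

In $G_j$, the effect of $X_i$ is $P(y|x_i)$ if $i\le j$ and $P(y)$ otherwise. These two differ, so the method must distinguish all $p+1$ structures. The response to an experiment equals the effect of its variable of smallest index $i$. It reveals only whether $i\le j$.

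An adaptive method is therefore a binary decision tree with at least $p+1$ leaves, which proves (a). Only an experiment with smallest index $i$ separates $G_{i-1}$ from $G_i$, which proves (b).

(c) Let $H_0$ have exactly the edges $X_i\to Y$, and give it a generic parameter $\theta$. Obtain $H_i$ by replacing $X_i\to Y$ with $X_i\leftarrow\Lambda\to Y$, where $\Lambda$ is binary and latent. None of these structures has a bad variable.

Choose a stochastic matrix $\kappa(\lambda|x_i)$ with positive entries, close to the identity, whose two free entries are algebraically independent over $\mathbb Q(\theta)$. Define $q$ by solving
$$\sum_\lambda\kappa(\lambda|x_i)\,q(y|\lambda,\mathbf x_{-i})=P(y|x_i,\mathbf x_{-i}).$$
The rows of $q$ sum to one, and its entries are positive when $\kappa$ is close enough to the identity. Together with the joint distribution $P(x_i)\kappa(\lambda|x_i)$, it gives a parameter of $H_i$ with observational distribution $P$. This parameter and $(\theta,\kappa)$ have equally many free coordinates and are rational functions of each other. So it is generic.

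For $j\ne i$, an experiment on $X_j$ has response $P(y_0|x_j)$ in both $H_0$ and $H_i$. But the effect of $X_i$ is $P(y|x_i)$ in $H_0$ and $P(y)$ in $H_i$. A correct method run on $H_0$ must therefore intervene on every $X_i$. □

# Appendix F Related Work

Identification from response-only interventions was studied without latent confounders by Wang et al. [2], and with them by Wang and Zhou [1], which is the closest work to ours. Both intervene on one variable at a time. By Thm. 10(c), no such design can use fewer than $p$ experiments in the worst case when latent variables are allowed. Subsequent methods find the possible adjustment sets in a PAG without enumerating MAGs [16, 17], or list MAGs with polynomial delay [18]. These methods address computation rather than the number of experiments.

Selecting an adjustment set by comparing it with experimental data is the idea behind [1, 2] and the method of Triantafillou and Cooper [19]. Freni et al. [20] study whether a given formula is correct in a given graph. Section 3.1 combines such a comparison with the classical polynomial argument for generic faithfulness [10]. The new ingredients here are Thm. 4 and the two designs that control masking.

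Logarithmic designs are known when all variables are observed in each experiment. See Eberhardt et al. [21] for DAGs, and Kocaoglu et al. [22] for ancestral relations with latent variables. Masking does not arise in that setting. Our recursive use of clique separators follows Choo et al. [13], and eligibility is modeled on the covered edges of Chickering [14].
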